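\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\def\e{\varepsilon}
\def\F{{\mathbb F}}
\def\me{\mathrm{me}}
\def\dc{d_{conc}}
\def\NP{\mathrm{NP}}
\def\bi{{\mathbf i}}
\def\be{{\mathbf e}}

\begin{document}

\title{\LARGE\bf Gromov's distance between datasets: how hard is it to estimate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pestov's axioms for intrinsic dimension rest on Gromov's observable distance between spaces with metric and measure. We show that comparing this distance between two finite datasets with a threshold is complete for $\Sigma_2^p$, the second level of the polynomial hierarchy. Moreover, there is an absolute constant $c>0$ such that, for every $0<\e<c$, it is $\Sigma_2^p$-hard to tell distance at most $\e$ from distance at least $c$, even for datasets of diameter one with the normalized counting measure. Unless the hierarchy collapses, no polynomial-time algorithm with an NP oracle gives even a qualitative estimate valid uniformly over pairs of datasets. In contrast, for diameters at most one, such an algorithm can estimate the distance from an $N$-point dataset to a space with $O(\sqrt{\log N})$ points, up to a factor of $5$ and any fixed additive error.
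\end{abstract}

\section{Introduction}

In the axiomatic theory of Pestov \cite{Pe07,Pe08}, two datasets count as close if they can be laid over each other so that every feature ($1$-Lipschitz function) of either one nearly coincides with a feature of the other. This is measured by Gromov's distance $\dc$ \cite{Gr,Sh}. A dataset has high intrinsic dimension exactly when it is close to a single point, so a dimension function is a qualitative estimate of the distance to one particular space.

The concluding section of \cite{Pe07} proposes to look for such estimates with the point replaced by a $k$-point space, viewed as a singular principal manifold. It also remarks, without proof, that the distance itself is harder to estimate than the dimension. Is it really harder, and how far can the proposal be taken?

NP-hardness cannot settle the first question, since concentration invariants of a single dataset are already NP-hard to compute \cite{Pe08}. We therefore let an algorithm ask NP questions for free. It can then compute the concentration dimension exactly, and also the Gromov--Hausdorff and box distances between datasets.

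Our main result is that Gromov's distance remains out of reach of such algorithms, unless the polynomial hierarchy collapses. It is $\Sigma_2^p$-hard to tell whether two datasets are $\e$-close or $c$-far, where $c$ is an absolute constant and $\e>0$ is as small as one likes. As $c$ does not depend on $\e$, hardness passes to every uniformly equivalent substitute for the distance. The class $\Sigma_2^p$ is the right one, because it contains the exact problem.

The proof uses a pair of datasets which are, in a sense, mirror images. To lay one over the other, one has to make many choices, each time selecting a direction to be reflected. These choices spell out a word, and a feature that detects the reflections amounts to a proof that the word was badly chosen.

For small $k$ the obstruction disappears. We give an algorithm with an NP oracle which, for spaces of diameter at most one, estimates the distance to a $k$-point space up to a factor of $5$ and a fixed additive error. On $N$-point datasets it takes polynomial time for $k=O(\sqrt{\log N})$, whereas the lower bound applies once $k$ may be a fixed positive power of $N$.

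\section{Preliminaries}

\subsection{Datasets and features}
A {\em dataset} is a finite metric space $(X,d)$ with a probability measure $\mu$ of full support. As an input to an algorithm, it is given by its rational distances and weights. A {\em feature} is a real-valued $1$-Lipschitz function on $X$. We write $[n]=\{1,\ldots,n\}$, and $\be_s$ for the $s$-th standard basis vector.

\subsection{Gromov distance and couplings}
A {\em coupling} of datasets $(X,d,\mu)$ and $(Y,d,\nu)$ is a probability measure $\pi$ on $X\times Y$ with marginals $\mu$ and $\nu$. Regard functions on $X$ and on $Y$ as functions on the product, with the pseudometric
\[\me_\pi(f,g)=\min\{t\geq 0\colon \pi\{\abs{f-g}>t\}\leq t\}.\]
Let $H(\pi)$ be the corresponding Hausdorff distance between the sets of features of $X$ and of $Y$. Then
\[\dc(X,Y)=\min_\pi H(\pi).\]
This agrees with the definition by parametrizations used in \cite{Gr,Pe07}, and the minimum is attained (\cite{Na}, Theorem 5.2).

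\begin{lemma}\label{l:ext}
Let $t\geq0$. One has $H(\pi)\leq t$ if and only if for every feature $f$ of $X$ there is $S\subseteq X\times Y$ with $\pi(S)\geq 1-t$ and
\begin{equation}\label{eq:S}
f(x)-f(x')\leq d(y,y')+2t
\end{equation}
for all $(x,y),(x',y')\in S$, and the same holds with $X$ and $Y$ interchanged. In this case every feature of either space is within $t$ of a feature of the other.
\end{lemma}

\begin{IEEEproof}
If $\me_\pi(f,g)\leq t'$ for a feature $g$ of $Y$, then $S=\{\abs{f-g}\leq t'\}$ has the required properties with $t'$ in place of $t$. There are finitely many sets $S$, so one can let $t'\downarrow t$. Conversely, given a nonempty $S$, the feature
\[g(y)=\min_{(x',y')\in S}\left(f(x')+t+d(y,y')\right)\]
satisfies $\abs{f-g}\leq t$ on $S$. If $S$ is empty, then $t\geq1$ and any $g$ will do.
\end{IEEEproof}

Taking $f=d(\cdot,W)$, we get the following.

\begin{lemma}\label{l:sep}
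Let $H(\pi)\leq t$, and let $U,W\subseteq X$ be at distance at least $r$ from each other. There is $S\subseteq X\times Y$ with $\pi(S)\geq1-t$ such that $d(y,y')\geq r-2t$ whenever $(x,y),(x',y')\in S$, $x\in U$ and $x'\in W$.
\end{lemma}

\subsection{Oracles and the concentration dimension}
The class $\Sigma_2^p$ consists of the problems solvable in nondeterministic polynomial time with an NP oracle. Its standard complete problem is the truth of a sentence
\begin{equation}\label{eq:qbf}
\exists\xi\in\{0,1\}^n~\forall\zeta\in\{0,1\}^n~~\varphi(\xi,\zeta),
\end{equation}
where $\varphi$ is a Boolean formula. If a deterministic polynomial-time algorithm with an NP oracle solves a $\Sigma_2^p$-hard problem, then the polynomial hierarchy collapses to $\mathrm P^{\NP}$.

The concentration function $\alpha_X(\e)$, $\e>0$, is the maximum of $1-\mu(A_\e)$ over sets with $\mu(A)\geq1/2$, where $A_\e$ is the open $\e$-neighbourhood. It is constant between consecutive values of the metric, and each of its values can be found by binary search with an NP oracle. So the {\em concentration dimension} \cite{Pe07},
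\[\dim_\alpha(X)=\Big[2\int_0^1\alpha_X(\e)\,d\e\Big]^{-2},\]
is computable in polynomial time with an NP oracle.

\begin{remark}
We do not use the continuity of $\dim_\alpha$ asserted in \cite{Pe07}, which in fact can fail. Give the points $0,\frac12,1$ of the line the weights $\frac12-\tau,\frac14+\tau,\frac14$. Then $\dim_\alpha=(\frac12-\tau)^{-2}>4$ for small $\tau>0$, while $\dim_\alpha=16/9$ for $\tau=0$.
\end{remark}

\subsection{Three tools}
The lower bound uses the following published results.

\begin{theorem}[Proofs of proximity \cite{BGHSV,DR}]\label{th:pcp}
For every $\beta>0$ there are an integer $Q$ and a polynomial-time algorithm with the following property. Given a Boolean circuit with $M$ inputs, it outputs a nonempty list of constraints on the input variables and some auxiliary Boolean variables, each involving $Q$ variables. Every accepted input extends to an assignment satisfying all constraints. If an assignment satisfies more than a $\beta$ fraction of the constraints, then its input part is within Hamming distance $\beta M$ of an accepted input.
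\end{theorem}

\begin{theorem}[Guruswami and Sudan \cite{GS}]\label{th:gs}
Given $n$ and $P$ distinct points of $\F^2$, where $\F$ is a finite field, one can list all polynomials of degree less than $n$ whose graphs contain more than $\sqrt{nP}$ of the points, in time polynomial in $P$ and $\abs\F$.
\end{theorem}

\begin{theorem}[Goldreich and Wigderson \cite{GW}]\label{th:gw}
There are an integer $D$ and a constant $\gamma>0$ such that, in time polynomial in $n$, one can construct a graph with between $n$ and $Dn$ vertices and degrees at most $D$, having the following property. A permutation of the vertices which moves $p$ of them sends at least $\gamma p$ edges to non-edges.
\end{theorem}

\section{Main results}

\subsection{Complexity of the Gromov distance}

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ such that, for every $0<\e<c$, it is $\Sigma_2^p$-hard to distinguish between
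\[\dc(X,Y)\leq\e\quad\mbox{and}\quad\dc(X,Y)\geq c.\]
This holds for datasets of equal cardinality, with normalized counting measures and all nonzero distances in $\{\frac12,\frac34,1\}$.

For arbitrary datasets and a rational threshold $t\geq 0$, deciding whether $\dc(X,Y)\leq t$ is $\Sigma_2^p$-complete.
\end{theorem}

The reductions are deterministic and many-one. The proof occupies Subsections \ref{ss:game}--\ref{ss:upper}.

By analogy with Pestov's axiom of concentration, call a non-negative real function $\Delta$ of two datasets a {\em qualitative estimate} of Gromov's distance if
\[\Delta(X_n,Y_n)\to0\iff\dc(X_n,Y_n)\to0\]
for all sequences of datasets of diameter at most one. For example, one can replace $\me_\pi$ with the $L^1(\pi)$ or $L^2(\pi)$ distance in the definition of $\dc$.

\begin{corollary}
For every qualitative estimate $\Delta$ there is $\eta>0$ such that computing $\Delta$ with additive error $\eta$ is $\Sigma_2^p$-hard. So is approximating $\Delta$ within any constant factor.
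\end{corollary}

\begin{IEEEproof}
Consider datasets of diameter at most one. The infimum $\Delta_0$ of $\Delta$ over pairs with $\dc\geq c$ is positive. The supremum of $\Delta$ over pairs with $\dc\leq\e$ tends to zero with $\e$. Take $\eta=\Delta_0/3$ and $\e$ small enough.
\end{IEEEproof}

\subsection{\label{ss:game}A game on a graph}
Let $G$ be a graph whose vertices $v\in V$ each carry a {\em position} $i(v)\in[m]$ and a {\em symbol} $s(v)\in[q]$. Let $V_i$ be the set of vertices with position $i$. Say that $v$ {\em agrees} with a word $w\in[q]^m$ if $s(v)=w_{i(v)}$. One player names a word, and the other looks for a large independent set agreeing with it.

\begin{lemma}\label{l:game}
For every rational $0<\delta<1$ there are integers $q,K\geq2$ for which it is $\Sigma_2^p$-hard to distinguish between the following cases.
\begin{itemize}
\item[(Y)] For some word $w$, every independent set contains at most $\delta\abs V/K$ vertices agreeing with $w$.
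\item[(N)] For every word $w$, there is an independent set $I$ of vertices agreeing with $w$ such that $\abs{I\cap V_i}=\abs{V_i}/K$ for all $i$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We reduce from (\ref{eq:qbf}), starting with a standard concatenated code. Put $\theta=\delta/2$, and let $q\geq8/\theta^2$ be a power of two. Let $\F$ be the smallest field of characteristic two with $\abs\F>\max\{qn,16n/\theta^3\}$. Identify $[q]$ with a vector space over $\F_2$, and fix a linear surjection $L\colon\F\to[q]$. For $\xi\in\{0,1\}^n$, let $p_\xi$ be the polynomial of degree less than $n$ with coefficients $\xi$, and define a word of length $m=\abs\F^2$ by
\[E(\xi)_{\chi,\chi'}=L(\chi'p_\xi(\chi)),\qquad\chi,\chi'\in\F.\]
Let $\mathcal L(w)$ be the set of those $\xi$ for which $E(\xi)$ and $w$ coincide in at least $\theta m$ positions.

By the Cauchy--Schwarz inequality, a family of events of probability at least $\tau$, with pairwise intersections of probability at most $\tau^2/2$, has at most $2/\tau$ members. Distinct codewords coincide in at most a fraction $n/\abs\F+1/q\leq2/q$ of positions, so $\abs{\mathcal L(w)}\leq\ell:=\lceil2/\theta\rceil$. Similarly, for each $\chi$ at most $4/\theta$ elements $p\in\F$ satisfy $L(\chi'p)=w_{\chi,\chi'}$ for at least a $\theta/2$ fraction of $\chi'$. This gives at most $4\abs\F/\theta$ points $(\chi,p)$. If $\xi\in\mathcal L(w)$, the graph of $p_\xi$ contains at least $\theta\abs\F/2>\sqrt{4n\abs\F/\theta}$ of them. By Theorem \ref{th:gs}, $\mathcal L(w)$ is computable in polynomial time.

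Consider a circuit with input $(w,\zeta_1,\ldots,\zeta_\ell)$ which lists the elements $\xi_1,\xi_2,\ldots$ of $\mathcal L(w)$ and accepts if $\varphi(\xi_j,\zeta_j)$ is false for each of them. It has at most $m(\log_2q+\ell)$ input bits. Apply Theorem \ref{th:pcp} with $\beta=\theta/(\log_2q+\ell)$ to get a list $R$ of constraints. Put
\[V=[m]\times R\times[q]\times\{0,1\}^Q,\qquad K=q2^Q.\]
A vertex $(i,r,s,o)$ has position $i$ and symbol $s$. It stands for the partial assignment giving the value $s$ to the $i$-th letter of the input word and the values $o$ to the variables of $r$. It is {\em valid} if these prescriptions are consistent and satisfy $r$. As in \cite{FGLSS}, join two distinct vertices if they contradict each other or if either is invalid.

If (\ref{eq:qbf}) is false, every word $w$ extends to an accepted input, and then to an assignment satisfying $R$. Its restrictions, one for each pair $(i,r)$, form the set required in (N).

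If (\ref{eq:qbf}) is true, with a witness $\xi$, take $w=E(\xi)$. We need only consider independent sets $I$ with
\[\abs I>\delta\abs V/K=\delta m\abs R\geq1.\]
The vertices of such a set are valid and are restrictions of a single assignment, whose input word we call $w'$. There is at most one of them for each $(i,r)$, so the assignment satisfies more than $\delta\abs R\geq\beta\abs R$ constraints. Hence $w'$ differs in at most $\theta m$ positions from the word $w''$ of an accepted input. Acceptance implies $\xi\notin\mathcal L(w'')$, so $w'$ and $w$ coincide in fewer than $2\theta m=\delta m$ positions. Thus fewer than $\delta m\abs R$ vertices of $I$ agree with $w$, and (Y) holds.
\end{IEEEproof}

\subsection{Example: a pair of mirror datasets}
Let $Z_0$ and $Z_1$ be the sets of vectors of even and of odd weight in $\F_2^q$. A translation carrying $Z_0$ onto $Z_1$ must flip some coordinate, and flipping any single coordinate suffices. The choice of this coordinate will play the role of a letter of $w$.

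Fix an instance of Lemma \ref{l:game}. An {\em address} is a tuple
\[a=(v,b,j,\lambda)\in A:=V^K\times\{0,1\}^K\times[K]\times\F_2^q.\]
We write $i_l=i(v_l)$ and $\bi=(i_1,\ldots,i_K)$.

Let $\Gamma$ be the graph given by Theorem \ref{th:gw} for the parameter $4(D+1)\abs A$. Its vertices are called {\em cells}, and form a set $\Omega$. Greedily choose an independent set of $4\abs A$ cells, and identify it with $\{0,1,2,3\}\times A$. Put
\[X=\Omega\times Z_0^K,\qquad Y=\Omega\times Z_1^K,\]
with the normalized counting measures. In either space, the points $(h,a,z)$ with a given $h\in\{0,1,2,3\}$ form {\em layer} $h$. Each layer has measure
\begin{equation}\label{eq:rho}
\rho=\abs A/\abs\Omega\geq\frac1{4D(D+1)}.
\end{equation}
Here $z=(z_1,\ldots,z_K)$, and $z_l(s)$ denotes the $s$-th coordinate of $z_l\in\F_2^q$. A point $(h,a,z)$ has two {\em signatures},
\[\sigma_1=(\bi,z),\qquad\sigma_2=(i_j,\lambda,\lambda\cdot z_j).\]

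The metrics on $X$ and $Y$ are defined by the same rule. A point $(0,a,z)$ is {\em linked} to a point $(h,a',z')$ of the same space in the following cases, and there are no other links:
\begin{itemize}
\item $h\in\{1,2\}$, and the two points have the same signature $\sigma_h$;
\item $h=3$, and for some $l$ one has $b_l=0$, $b'=b+\be_l$, the tuples $v,v'$ coincide outside the $l$-th place, and either
\begin{equation}\label{eq:conflict}
v_lv'_l\mbox{ is an edge of }G,
\end{equation}
or
\begin{equation}\label{eq:mirror}
v_l=v'_l\mbox{ and }z_l(s(v_l))=1.
\end{equation}
\end{itemize}
In the second case we call $l$ the {\em direction} of the link.

The distance between distinct points is $\frac12$ if their cells are adjacent in $\Gamma$, it is $\frac34$ if they are linked, and it is $1$ otherwise. The first two cases exclude each other, and the triangle inequality is automatic. For fixed $\delta$, both datasets are constructed in polynomial time.

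The graph $\Gamma$ will force a good coupling to respect the cells. Layers $1$ and $2$ will force it to translate $z_l$ by a vector depending only on $i_l$. Layer $3$ plays the game. Since $K$ vertices are tried at once, an independent set of density $1/K$ affects a constant share of the points, and this keeps $c$ independent of $\e$.

\subsection{When the datasets are close}

\begin{lemma}\label{l:yes}
In case (Y), $\dc(X,Y)\leq\delta$.
\end{lemma}

\begin{IEEEproof}
Let $w$ be the word in (Y). Define a bijection $X\to Y$ preserving cells as follows. In the four layers, add $\be_{w_{i_l}}$ to $z_l$ for each $l$. In the remaining cells, add $\be_1$ to each $z_l$. Use this bijection as a coupling, and regard the two metrics as defined on one set.

The bijection preserves adjacency of cells, equality and inequality of signatures, and condition (\ref{eq:conflict}). It affects (\ref{eq:mirror}) only if $v_l$ agrees with $w$. So the metrics can differ only on pairs $p=(0,a,z)$, $p'=(3,a',z')$ such that $v'=v$ and, for some $l$, one has $b_l=0$, $b'=b+\be_l$, and $v_l$ agrees with $w$.

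Let $f$ be a feature for either metric. Call a pair {\em violated} if $f$ fails the Lipschitz condition for the other metric on it. A violated pair has the above form and satisfies $\abs{f(p)-f(p')}>\frac34$. Its {\em type} consists of $l$, $b$, the entries of $v$ other than $v_l$, and the sign of $f(p)-f(p')$.

The vertices $v_l$ coming from violated pairs of a fixed type form an independent set. Indeed, suppose that $(p_1,p_1')$ and $(p_2,p_2')$ give adjacent vertices. By (\ref{eq:conflict}), $p_1$ is linked to $p_2'$ and $p_2$ to $p_1'$ in both spaces. Then
\[\tfrac32<\abs{f(p_1)-f(p_1')+f(p_2)-f(p_2')}\leq\tfrac34+\tfrac34,\]
a contradiction. By (Y), each type gives at most $\delta\abs V/K$ vertices.

For fixed $l$ and sign, it follows that at most a $\delta/(2K)$ fraction of all $(v,b)$ occur in the layer $0$ end of a violated pair; the factor $\frac12$ comes from $b_l=0$. Summing over $l$ and the sign, these ends have total measure at most $\delta$. On the remaining points $f$ is $1$-Lipschitz for both metrics, and Lemma \ref{l:ext} applies.
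\end{IEEEproof}

\subsection{When the datasets are far apart}

\begin{lemma}\label{l:no}
In case (N), $\dc(X,Y)\geq c$, where $c>0$ depends only on $D$ and $\gamma$.
\end{lemma}

\begin{IEEEproof}
Let $\pi$ be any coupling, and assume $t:=H(\pi)<\frac18$. Call a pair $(x,y)\in X\times Y$ {\em aligned} if $x$ and $y$ have the same cell. Let $\tau_0$ be the $\pi$-measure of the non-aligned pairs.

{\em Step 1: most pairs are aligned.}
The joint law of the two cells, multiplied by $\abs\Omega$, is a doubly stochastic matrix. By Birkhoff's theorem there is a random permutation $\phi$ of $\Omega$ such that, for an independent uniform $\omega$, the pair $(\phi(\omega),\omega)$ is distributed as the pair of cells of $(x,y)$.

For $J\subseteq\Omega$, let $J^\circ$ be the set of cells neither in $J$ nor adjacent to $J$. The subsets of $X$ lying over $J$ and $J^\circ$ are at distance at least $\frac34$. Let $S$ be given by Lemma \ref{l:sep}. Call $\omega$ {\em bad} if $S$ contains no pair with cells $(\phi(\omega),\omega)$. The expected number of bad cells is at most $t\abs\Omega$. Since $\frac34-2t>\frac12$, every edge $\omega\omega'$ with $\phi(\omega)\in J$ and $\phi(\omega')\in J^\circ$ has a bad end. So, for each $J$, the expected number of such edges is at most $Dt\abs\Omega$.

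Now let $J$ be a uniformly random set independent of $\phi$. Given two distinct non-adjacent cells, the first lies in $J$ and the second in $J^\circ$ with probability at least $2^{-D-2}$. Hence $\phi$ sends on average at most $2^{D+2}Dt\abs\Omega$ edges to non-edges. It moves on average $\tau_0\abs\Omega$ cells, so Theorem \ref{th:gw} gives
\begin{equation}\label{eq:tau0}
\tau_0\leq2^{D+2}Dt/\gamma.
\end{equation}

Put $\tau=(t+\tau_0)/\rho$. Let $P_h$ be $\pi$ conditioned on $y$ lying in layer $h$. Under $P_h$, the point $y$ is uniform in that layer.

{\em Step 2: the signatures of $y$ determine those of $x$.}
Let $h\in\{1,2\}$. Draw $(x,y)$ from $P_0$, and then $(x',y')$ from $P_h$ conditioned on $\sigma_h(y')=\sigma_h(y)$. The signature has the same law in every layer of $Y$, so $(x',y')$ has law $P_h$. The points $y$ and $y'$ are linked.

Given a set $J$ of signatures, let $U$ be the part of layer $0$ of $X$ where $\sigma_h\in J$, and $W$ the part of layer $h$ of $X$ where $\sigma_h\notin J$. All distances between $U$ and $W$ equal $1$, and $1-2t>\frac34$. By Lemma \ref{l:sep}, the event $x\in U$, $x'\in W$ has probability at most $2t/\rho$. Averaging over a uniformly random $J$, the probability that both pairs are aligned and $\sigma_h(x)\neq\sigma_h(x')$ is at most $8t/\rho$. So with probability at least
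\[1-8t/\rho-2\tau_0/\rho\geq1-8\tau,\]
both pairs are aligned and $\sigma_h(x)=\sigma_h(x')$.

The two pairs are independent given $\sigma_h(y)$. Fix the best $(x',y')$ for each value of this signature. Write $y=(0,a,\tilde z)$, and let $z$ be the component of $x$ in $Z_0^K$. We obtain functions $\psi_1$, with values in $Z_0^K$, and $\psi_2$, with values in $\F_2$, such that each of the events
\begin{gather}
(x,y)\mbox{ is aligned and }z=\psi_1(\bi,\tilde z),\label{eq:psi1}\\
(x,y)\mbox{ is aligned and }\lambda\cdot z_j=\psi_2(i_j,\lambda,\lambda\cdot\tilde z_j)\label{eq:psi2}
\end{gather}
has $P_0$-probability at least $1-8\tau$.

{\em Step 3: the coupling spells out a word.}
Each map $\psi_2(i,\lambda,\cdot)\colon\F_2\to\F_2$ is a translation or a constant. If $\lambda$ is the zero or the all-ones vector, only one argument occurs, and we may take the map to be a translation. For other $\lambda$, the bit $\lambda\cdot z_j$ takes each value on half of the points of $X$ over a cell. So if the map is constant, (\ref{eq:psi2}) fails with conditional probability at least $\frac12$ on each cell concerned. Replacing all such constant maps by the identity therefore at most doubles the probability of failure. We get a function $\kappa$ with
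\[P_0\{\lambda\cdot(z_j+\tilde z_j)\neq\kappa(i_j,\lambda)\}\leq16\tau.\]

Put $u=\psi_1(\bi,\tilde z)+\tilde z\in Z_1^K$. By (\ref{eq:psi1}),
\[P_0\{\lambda\cdot u_j\neq\kappa(i_j,\lambda)\}\leq24\tau.\]
As $u$ is a function of $(\bi,\tilde z)$, the pair $(i_j,u_j)$ is independent of $\lambda$. Take two copies $u',u''$ of $u_j$, conditionally independent given $i_j$, with $\lambda$ independent of $(i_j,u',u'')$. Then
\[\tfrac12\Pr\{u'\neq u''\}=\Pr\{\lambda\cdot u'\neq\lambda\cdot u''\}\leq48\tau.\]
Let $u^\ast(i)\in Z_1$ be a most likely value of $u_j$ given $i_j=i$. A collision probability never exceeds the largest atom, so
\begin{equation}\label{eq:ustar}
P_0\{u_j\neq u^\ast(i_j)\}\leq96\tau.
\end{equation}
The vector $u^\ast(i)$ has odd weight. Choose $w_i\in[q]$ to be a coordinate where it equals $1$.

{\em Step 4: a feature detects the reflection.}
Let $I$ be the independent set supplied by (N) for this word $w$. Call an address {\em active} if exactly one entry $v_l$ belongs to $I$, and call this $l$ its {\em index}. Define subsets of $X$, using only active addresses $a$ and their indices $l$:
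\begin{align*}
U&=\{(0,a,z)\colon b_l=0,~z_l(s(v_l))=0\},\\
W&=\{(3,a,z)\colon b_l=1\}.
\end{align*}
We claim that no link joins a point of $U$, of index $l$, to a point $(3,a',z')$ of $W$. If the direction of the link is not $l$, then $v_l'=v_l\in I$ and $b'_l=0$, contrary to the definition of $W$. If the direction is $l$, the other entries of $v'$ are outside $I$, so $v'_l\in I$. Now independence of $I$ rules out (\ref{eq:conflict}), and the definition of $U$ rules out (\ref{eq:mirror}). Thus all distances between $U$ and $W$ equal $1$. Let $S$ be given by Lemma \ref{l:sep}.

Draw $(x,y)$ from $P_0$, with $y=(0,a,\tilde z)$. Let $B$ be the event that $a$ is active and $b_l=0$ for its index $l$. The set $I$ has density $1/K$ in every $V_i$. So, given $(\bi,\tilde z)$, the entries of $v$ belong to $I$ independently with probability $1/K$. Therefore
\[P_0(B)=\tfrac12(1-1/K)^{K-1}>\tfrac16,\]
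and the law of $(\bi,\tilde z,l)$ given $B$ is the unconditional law of $(\bi,\tilde z,j)$. This has two consequences. The event
\[B'=B\cap\{\tilde z_l(w_{i_l})=1\}\]
has probability greater than $\frac1{12}$. Also, by (\ref{eq:ustar}), the event $B\cap\{u_l\neq u^\ast(i_l)\}$ has probability at most $96\tau$.

Suppose that $B'$ and (\ref{eq:psi1}) hold and $u_l=u^\ast(i_l)$. Since $v_l$ agrees with $w$, we have $z_l(s(v_l))=1+1=0$, and so $x\in U$. Consequently,
\[P_0\{B',~x\in U,~(x,y)\in S\}>\tfrac1{12}-105\tau.\]

On $B$, let $a^+$ be $a$ with $b_l$ changed to $1$. Draw $(x',y')$ from $\pi$ conditioned on $y'$ having the cell $(3,a^+)$. The map $a\mapsto a^+$ is injective, so the law of $(x',y')$, restricted to $B$, is dominated by $P_3$. Hence the probability that $B$ holds and $(x',y')$ is non-aligned or outside $S$ is at most $\tau$. If $(x',y')$ is aligned, then $x'\in W$.

With probability greater than $\frac1{12}-106\tau$, then, $B'$ holds, both pairs are in $S$, $x\in U$ and $x'\in W$. This event is impossible: on $B'$ the points $y,y'$ are linked by (\ref{eq:mirror}), whereas the choice of $S$ gives $d(y,y')>\frac34$. So $\tau>1/1272$. By (\ref{eq:rho}) and (\ref{eq:tau0}), one can take
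\[c=\min\left\{\frac18,~\frac1{5088\,D(D+1)(1+2^{D+2}D/\gamma)}\right\}.\]
\end{IEEEproof}

Lemmas \ref{l:game}, \ref{l:yes} and \ref{l:no}, with $\delta\leq\e$, prove the hardness assertions of Theorem \ref{th:main}.

\begin{remark}\label{r:eucl}
The same gap is hard for Euclidean datasets, given by distance matrices, if the diameter may grow. Let $N=\abs X=\abs Y$ and add $N$ to every nonzero distance. The proofs of Lemmas \ref{l:yes} and \ref{l:no} go through, as they use only the order of the three distances and the differences between them. Each squared nonzero distance is now within $N+1$ of $(N+1)^2$. So for real numbers $r_x$ with sum zero,
\[\sum_{x,x'}r_xr_{x'}d(x,x')^2\leq-(N+1)\sum_xr_x^2.\]
By Schoenberg's criterion \cite{Sc}, both spaces embed isometrically in Euclidean space.
\end{remark}

\begin{remark}\label{r:pad}
For any fixed $\beta>0$, the gap between $\e$ and $c/2$ remains hard for datasets of diameter one with $\abs Y\leq\abs X^\beta$, where $0<\e<c/2$. Indeed, start with the gap between $\e/2$ and $c$, and replace every point of $X$ with the same, polynomially large, number of copies at mutual distance at most $\e/2$. This moves $X$ by at most $\e/2$ in the metric $\dc$.
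\end{remark}

\subsection{\label{ss:upper}The matching upper bound}

\begin{lemma}
Deciding whether $\dc(X,Y)\leq t$ is in $\Sigma_2^p$.
\end{lemma}

\begin{IEEEproof}
For a feature $f$ of $X$, write $(x,y)\succ_f(x',y')$ if (\ref{eq:S}) fails. By the triangle inequality, this is a strict partial order on $X\times Y$. Define such orders for the features of $Y$ as well. Lemma \ref{l:ext} says that $H(\pi)\leq t$ exactly when each of these orders has an antichain of measure at least $1-t$.

Whether a given order comes from a feature is a system of strict and non-strict linear inequalities, decidable in polynomial time. An antichain of maximum weight can also be found in polynomial time (\cite{Schr}, Chapter 14). So for a rational $\pi$, the condition $H(\pi)\leq t$ is in coNP.

It remains to bound the size of $\pi$. Suppose some coupling works, and fix a suitable antichain for each order. The couplings giving measure at least $1-t$ to all these antichains form a nonempty polytope, and every one of them works. The constraints have coefficients $0$ and $1$, and their right-hand sides are $0$, $1-t$ or weights of points. A vertex of the polytope therefore has polynomial bit length, and can be guessed.
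\end{IEEEproof}

This completes the proof of Theorem \ref{th:main}.

\subsection{Distance to a $k$-point space}

\begin{theorem}\label{th:k}
Fix $\e>0$. There is a deterministic algorithm with an NP oracle which, given datasets $X,Y$ of diameter at most one with $\abs Y=k$, returns a number $\hat t$ with
\[\dc(X,Y)\leq\hat t\leq5\,\dc(X,Y)+\e.\]
Its running time is $2^{O_\e(k^2)}$ times a polynomial in the input length.
\end{theorem}

\begin{IEEEproof}
Shifting and truncating features shows that $H(\pi)$ is unchanged if only features with values in $[0,1]$ are used. Let $\eta\leq\e/12$ be the reciprocal of an integer. A {\em grid feature} is a function $x\mapsto\min_{x'}(p(x')+d(x,x'))$, where $p$ takes values in $\{0,\eta,\ldots,1\}$. Rounding up, one sees that every $[0,1]$-valued feature is uniformly within $\eta$ of a grid feature. The set $\mathcal G$ of grid features of $Y$ has at most $M=(1+1/\eta)^k$ elements.

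We describe a test which accepts if $\dc(X,Y)\leq t$, and accepts only if $\dc(X,Y)\leq5t+7\eta$. Running it for $t=\eta,2\eta,\ldots,1$ and returning $5t+7\eta$ for the first accepted $t$ proves the theorem.

Using the oracle, greedily build a maximal family $\mathcal F$ of grid features of $X$ at mutual $\me$-distances greater than $2t+2\eta$. These distances do not depend on a coupling. Reject if the family grows beyond $M$ elements. Otherwise, every $[0,1]$-valued feature of $X$ is within $2t+3\eta$ of $\mathcal F$.

Suppose $H(\pi^\ast)\leq t$. Under $\pi^\ast$, each member of $\mathcal F$ is within $t+\eta$ of a member of $\mathcal G$, and these members are distinct, so we do not reject. Moreover, every member of either family is within $s=3t+3\eta$ of a member of the other.

Now search a tree whose nodes are lists of pairs $(f,g)\in\mathcal F\times\mathcal G$, starting from the empty list. To a node associate the polytope $\Pi$ of couplings satisfying $\pi\{\abs{f-g}>s\}\leq s$ for all listed pairs. Discard the node if $\Pi$ is empty. Otherwise find $\pi\in\Pi$ minimizing
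\[\|\pi\|^2=\sum_{x,y}\frac{\pi(x,y)^2}{\mu(x)\nu(y)}.\]
This is a convex quadratic program, solvable exactly in polynomial time \cite{KTK}. Accept if the Hausdorff distance between $\mathcal F$ and $\mathcal G$ in $\me_\pi$ is at most $s+\eta$; in that case $H(\pi)\leq5t+7\eta$. If it is larger, choose a member of one family which is farther than $s+\eta$ from the other family. Create a child for each of its at most $M$ possible partners, by adding the corresponding pair to the list.

Let $\pi'$ be the minimizer at a child with new pair $(f,g)$. The event $\{\abs{f-g}>s\}$ has $\pi$-measure greater than $s+\eta$ and $\pi'$-measure at most $s$. By the Cauchy--Schwarz inequality, $\|\pi'-\pi\|>\eta$. Since $\pi$ minimizes the norm on a convex set containing $\pi'$,
\[\|\pi'\|^2\geq\|\pi\|^2+\|\pi'-\pi\|^2>\|\pi\|^2+\eta^2.\]
Every coupling has $\|\pi\|^2\leq k$, because $\pi(x,y)\leq\mu(x)$. So the tree has depth at most $k/\eta^2+1$, and $2^{O_\e(k^2)}$ nodes. Finally, a non-accepting node whose polytope contains $\pi^\ast$ has a child whose polytope contains $\pi^\ast$. Hence the test accepts whenever $\pi^\ast$ exists.
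\end{IEEEproof}

\subsection{Some related results and methods}
We know of no earlier hardness result for $\dc$ beyond the first level of the polynomial hierarchy. The closest work, and the sources of the ideas borrowed above, are as follows.

$\bullet$ {\em Concentration invariants.} Pestov (\cite{Pe08}, Theorem 10) showed that the separation function is NP-hard to compute. Farhadi {\em et al.} \cite{FLST} did the same for the largest variance of a feature. The threshold versions of both problems are in NP.

$\bullet$ {\em Other distances.} The Gromov--Hausdorff distance is NP-hard to approximate within a factor less than $3$ \cite{AFNSW,Schm}. For NP-hardness of Gromov--Wasserstein distances, see \cite{BGP,Soh}. Upper bounds on the Gromov--Hausdorff distance have short certificates, as do those on the box distance by \cite{Na}, Theorem 1.1. So Theorem \ref{th:main} has no analogue for these two unless the hierarchy collapses.

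$\bullet$ {\em Restricted features.} Hanika, Schneider and Stumme \cite{HSS} define $\dc$ relative to prescribed sets of features. If these are listed in the input, the threshold problem is in NP: guess a partner for each feature and solve a linear program.

$\bullet$ {\em Graph isomorphism.} The use of even and odd vectors goes back to Cai, F\"urer and Immerman \cite{CFI}. O'Donnell, Wright, Wu and Zhou \cite{OWWZ} combined it with robustly asymmetric graphs. Under the random 3XOR hypothesis, they obtained a gap of the same shape as ours for approximate graph isomorphism, a problem in NP.

$\bullet$ {\em Other techniques.} Codes and dispersers were used for hardness of approximation above NP in \cite{CFLS,Um}. Violated pairs are a standard device in monotonicity testing \cite{FLNRRS}. The bound on the depth in Theorem \ref{th:k} is an energy increment argument in the manner of \cite{FK}.

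\section{Conclusions}

The remark of \cite{Pe07} on the relative difficulty of distance and dimension holds in a strong form. An NP oracle suffices to compute the concentration dimension exactly in polynomial time. Unless the polynomial hierarchy collapses, it does not suffice for any qualitative estimate of Gromov's distance that is uniform over pairs of datasets. In particular, no efficient procedure can produce such an estimate from the concentration functions of the two datasets, or of auxiliary datasets built from them.

For $k$-point principal manifolds of $N$-point datasets of diameter at most one, Theorem \ref{th:k} gives an estimate at the level of NP when $k=O(\sqrt{\log N})$. Under the same assumption on the hierarchy, Remark \ref{r:pad} excludes one when $k$ may reach $N^\beta$. The intermediate range is open.

Our lower bound concerns the worst case, and the constant $c$ is small. We do not know whether, for unrestricted diameters, $c$ can be taken arbitrarily close to $1$, the trivial upper bound on $\dc$. Nor do we know whether the Euclidean version in Remark \ref{r:eucl} holds with bounded diameter.

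\end{document}
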